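# A Short Proof of Unbounded Revenue Loss in Decentralized Capacity Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In some sea cargo companies, headquarters gives each sales agent an aggregate capacity limit, and the agent chooses which cargo to book. Caliskan Demirag and Swann showed that, as the number of ports grows, even the best limits may recover a vanishing fraction of the centralized revenue. This holds whether the agents maximize total revenue or revenue per leg. We prove both results with one construction that has a single route, unit capacity, two prices, and at most two containers per port. The proof uses only a comparison of the two prices and a count of legs. As in the original examples, when one incentive fails, the other attains the centralized optimum. We also show that, among simple cycles with $n\ge 3$ ports, our examples approach the worst possible ratio $1/n$ for the first incentive and are asymptotically worst possible for the second.

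## 1 Introduction

### 1.1 Motivation

A firm that delegates sales can often control how much an agent sells more easily than what he sells. In liner shipping the difference matters, because one container may leave the ship at the next port while another stays aboard for nearly the whole route. An aggregate capacity limit counts the two containers alike.

Caliskan Demirag and Swann [3] model this practice. Their main theoretical result is that the revenue loss is unbounded, both under the total revenue incentive (their Theorem 1) and under the revenue per leg incentive (their Theorem 2). In this paper, we give a simpler proof of the two theorems. We offer an agent just two containers: a long one with the higher price, and a short one with the higher price per leg. If every agent faces this choice, the total revenue incentive fails. If only one agent faces it, the revenue per leg incentive fails.

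### 1.2 Literature Review

Related research comes from sea cargo revenue management, the study of inefficiency in decentralized systems, and call control.

Revenue management for liner services is surveyed in [5]. The closest work to ours is [3], which contains the only earlier proofs of these theorems that we know. Those proofs use two separately priced examples, each with quadratically many origin-destination pairs and with perturbations that depend on the distance traveled. For the first example, the authors list the feasible allocations and find the centralized optimum by an exchange argument. For the second, they find it through two auxiliary claims, one proved by induction on paths and the other by a further exchange.

We take from [3] the unit-capacity cycle and the two sources of loss: the first choices of different agents may overlap, and an agent may pass over a valuable long container. Our contribution is a two-price construction that exhibits both effects and needs no enumeration, exchange argument, or induction. Its revenue ratios are also smaller. They can be made asymptotic to $1/n$, compared with about $2/n$ and $3/n$ in [3].

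Comparing a decentralized outcome with the central optimum by a worst-case ratio follows Koutsoupias and Papadimitriou [4]. The device of one long request blocking many short ones is familiar from online call control (see, for example, [2]). There the loss comes from ignorance of future requests, whereas here all demand is known.

Section 2 describes the models, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Models

We use the model of [3]. A *route* $r$ is a directed cycle of ports, possibly with repeated visits. Its arcs are called *legs*, and each leg can carry $cap_r$ containers. An *origin-destination (O-D) pair* $k$ has a demand of $d_k$ containers and a price $p_k\ge 0$ per container. If route $r$ serves pair $k$, then each container of $k$ sent on $r$ occupies the $\ell_k^r\ge 1$ legs of a fixed path along the route from its origin to its destination. Capacities, demands, allocations, and bookings are nonnegative integers. Bookings are *feasible* if no leg is overloaded, and their *revenue* is the sum of the prices of the booked containers.

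There is one sales agent at each port, and there are three problems.

- ***Central Problem (CP):*** Headquarters chooses feasible bookings, within demand, to maximize revenue.
- ***Agent Problem (AP):*** The agent at port $i$ books demand originating at $i$, with at most $a_i^r$ containers on route $r$. He does not consider leg capacities, and he maximizes the sum of his scores. A container scores $p_k$ under the *total revenue* incentive and $p_k/\ell_k^r$ under the *revenue per leg (rev/leg)* incentive.
- ***Capacity Allocation Problem (CAP):*** Headquarters chooses the allocations $a_i^r$ to maximize the revenue of the agents' optimal bookings, subject to those bookings being feasible together.

We write $F_{CP}$ for the optimal revenue of *CP*. We write $F_{tot}$ and $F_{leg}$ for the optimal revenues of *CAP* under the two incentives. None of our results depends on how agents break ties.

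## 3 Theoretical Results for CAP

### 3.1 Worst-Case Examples

Let $n\ge 3$ and $1<q<n-1$. Consider the single route $1,2,\dots,n,1$ with capacity 1. An *active* port has demand for exactly two containers:

- a *short* container for the next port, which uses 1 leg and has price 1;
- a *long* container for the preceding port, which uses $n-1$ legs and has price $q$.

There is no other demand. In **Example A**, all ports are active. In **Example B**, only port 1 is active.

**Theorem 1** *In Example A, $F_{tot}/F_{CP}=q/n$. With $q=3/2$, this ratio tends to 0 as $n\to\infty$. Hence, under the total revenue incentive, the optimal CAP revenue can be an arbitrarily small fraction of the optimal CP revenue.*

**Remark 1** *In Example A, $F_{leg}=F_{CP}$.*

The rev/leg incentive therefore repairs Example A. In Example B, the two incentives exchange roles.

**Theorem 2** *In Example B, $F_{leg}/F_{CP}=1/q$. With $q=n-3/2$, this ratio tends to 0 as $n\to\infty$. Hence, under the rev/leg incentive, the optimal CAP revenue can be an arbitrarily small fraction of the optimal CP revenue.*

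**Remark 2** *In Example B, $F_{tot}=F_{CP}$.*

### 3.2 Lower Bound on Performance of CAP

The following bound is not needed for Theorems 1 and 2. It shows that more elaborate examples on the same route would gain almost nothing.

**Proposition 1** *In any network in which each route has at most $m$ legs, both $F_{tot}$ and $F_{leg}$ are at least $F_{CP}/m$.*

Consider all instances with $F_{CP}>0$ on one simple cycle with $n\ge3$ ports, so that $m=n$. Letting $q$ decrease to 1 in Theorem 1 shows that the infimum of $F_{tot}/F_{CP}$ is exactly $1/n$. Letting $q$ increase to $n-1$ in Theorem 2 shows that the infimum of $F_{leg}/F_{CP}$ lies between $1/n$ and $1/(n-1)$.

## 4 Conclusions

Both worst-case theorems of [3] follow from a choice between one short and one long container. Headquarters can decide whether an agent books, but the incentive decides which container he takes. The firm needs short containers when all ports are active and the long container when only one is, so neither incentive serves both cases.

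These results concern the worst case of a deterministic model with two particular incentives. It would be interesting to know which restrictions on prices and demand give guarantees that do not deteriorate with the length of the route.

## 5 Appendix

### 5.1 Proofs of Theorems and Remarks

Both containers of an active agent use the leg leaving his port. With an allocation of 2 or more he would book both and overload this leg, so his allocation must be 0 or 1. With allocation 0 he books nothing. With allocation 1 he books

- the long container under the total revenue incentive, since $q>1$;
- the short container under the rev/leg incentive, since $q/(n-1)<1$.

**Proof. (Theorem 1 and Remark 1)** There are $n$ legs of capacity 1, and no container pays more than 1 per leg, so feasible bookings earn at most $n$. Under the rev/leg incentive, allocating 1 to every agent yields the $n$ short containers, which use distinct legs. Hence $F_{leg}=F_{CP}=n$. Under the total revenue incentive, only long containers are booked. One of them fits, but two do not, since $2(n-1)>n$. Hence $F_{tot}=q$. ■

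**Proof. (Theorem 2 and Remark 2)** Either of the two containers fits, but not both, so $F_{CP}=q$. Allocating 1 to the only active agent is optimal under either incentive. It gives $F_{tot}=q$ and $F_{leg}=1$. ■

Example A carries cargo through port 1. The model allows this, but the examples in [3] avoid it, and we can do so as well. Give each of the ports $1,\dots,n-1$ a short container, and give each of the ports $1,\dots,n-2$ a container for port $n$ at price $3/2$. Under the total revenue incentive, every first choice then uses leg $(n-1,n)$, so $F_{tot}=3/2$. The count above, applied to the $n-1$ legs in use, gives $F_{leg}=F_{CP}=n-1$.

### 5.2 Proof of Proposition 1

**Proof.** As in the Conservative Allocation heuristic of [3], we allocate at most $cap_r$ in total on each route $r$, so that the agents' bookings are feasible whatever they choose.

Fix either incentive, and let $s_k^r$ be the score of a container of pair $k$ on a route $r$ that serves it. Then $p_k/\ell_k^r\le s_k^r\le p_k$. Consider the transportation problem

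$$
\max\Big\{\sum_{k,r}s_k^r x_k^r \;:\; \sum_r x_k^r\le d_k\ \ \forall k,\quad \sum_k x_k^r\le cap_r\ \ \forall r,\quad x\ge 0\Big\}.
$$

Let $y_k^r$ be optimal *CP* bookings, and set $x_k^r=\ell_k^r y_k^r/m$. This point meets the demand constraints because $\ell_k^r\le m$. It meets the route constraints because adding the leg constraints of route $r$ gives $\sum_k \ell_k^r y_k^r\le m\cdot cap_r$. Its score is at least $\sum_{k,r}p_k y_k^r/m=F_{CP}/m$.

A feasible transportation problem with integer right-hand sides has an integer optimal solution [1]. Let $\hat x$ be one, and let $a_i^r$ be the sum of $\hat x_k^r$ over the pairs $k$ originating at port $i$. These allocations total at most $cap_r$ on each route $r$. Each agent is able to book his part of $\hat x$, so the agents' optimal bookings have a total score of at least $F_{CP}/m$. Since $s_k^r\le p_k$, their revenue is at least as large. ■
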